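\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}
\newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\begin{document}
\title{\bf Minimax interaction tests and optimal covariate-adaptive
randomization with many subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a two-arm trial is to be tested for treatment-covariate interaction, one
must choose both a randomization method and a test. We solve the two problems
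jointly when the covariate has many levels, none of them dominant, and a level
may contain as few as two patients. We condition on the level sizes, allow
arbitrary prognostic effects, and assume moment bounds common to both arms and
heterogeneity that is not concentrated in a few levels. We find the exact
asymptotic minimax power over all valid tests and all designs that do not use
outcomes. It is attained by an explicit model-free test and a single sequential
design, which deliberately leaves a two-patient level unbalanced with
probability one half. For normal errors of equal variance, no design reduces the
detectable standard deviation of the subgroup effects by more than $8.5\%$
relative to simple randomization. Exact balance, in contrast, can cost a power
of the sample size. With bounded outcomes and $K$ equally likely levels, the
number of patients needed to detect a fixed interaction has order $K^{1/2}$
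under simple randomization and $K^{2/3}$ under stratified blocks of two. With
bounded outcomes, a uniform covariate on $[0,1]^d$ and a $\beta$-H\"older
effect, where $\beta\le1$ and $d>4\beta$, pairing nearest neighbours slows the
minimax separation rate from $n^{-2\beta/(4\beta+d)}$ to
$n^{-3\beta/(4\beta+2d)}$. Blocks of four avoid this loss.
\end{abstract}

\section{Introduction}

A randomized trial is usually asked whether a treatment works on average and
whether it works equally well for everyone. The second question is examined by a
test for treatment-covariate interaction. The covariate often has many levels
with few patients in each. Examples are the centres of a multicentre trial, the
cells formed by crossing several baseline factors, and a fine categorization of
a continuous measurement. The investigator must decide whether to balance the
treatments on this covariate, how tightly to do so, and which test to apply.

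Inference on the overall effect under covariate-adaptive randomization is well
understood \citep{shao,bugni}. \citet{zhangma} developed the corresponding theory
for interaction with a fixed number of levels. They showed that the usual tests
tend to be conservative and proposed a stratified-adjusted test whose limit does
not depend on the randomization method. For large subgroups, this supports the
view of \citet{kaiser} that the subgroup factor need not be used for
stratification, a point on which concerns had been raised \citep{cui}. Their
theory does not identify an optimal test, and it does not cover small subgroups
or continuous covariates.

Tests with many small groups have been studied by \citet{akritas}, \citet{kline}
and \citet{anatolyev}. Closest to our setting, \citet{chaisemartin} estimate and
test the variance of treatment effects across many sites by subtracting an
unbiased estimate of the sampling noise. This correction needs two units in each
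arm of a site, and the allocation is taken as given. The literature on design
has concentrated on the overall effect, for which matched pairs have strong
optimality properties \citep{bai,bailiu,cytrynbaum}. It is known that pairs
complicate variance estimation, because heterogeneity and noise cannot be
separated within a pair \citep{athey,fogarty}. To our knowledge, neither the
best power available for an interaction test with many small subgroups nor the
design that provides it has been determined.

This study makes three contributions. First, for symmetric stratified designs we
express the information on interaction in a level of size $m$ as
\[
 j=E(I^2)-\frac{\{E(I)\}^2}{m-1},\qquad
 I=\frac{(\text{number treated})(\text{number of controls})}{m}.
\]
We construct a model-free test and prove that it attains the resulting power
bound at normal errors of equal variance. Second, we optimize over the design as
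well. One sequential design maximizes $j$ for all $m$ at once. Together with our
test, it is asymptotically minimax among all outcome-independent designs and all
valid tests, over a moment class of diffuse alternatives. Third, we show that
exact balance can change the rate of detection. For very sparse categorical
covariates, and for continuous covariates with low smoothness relative to their
dimension, we obtain matching upper and lower bounds under which
nearest-neighbour pairing is polynomially worse than coin tossing.

Several tools are classical. Our statistic is built like Neyman's $C(\alpha)$
test for heterogeneity \citep[see][]{gu}. The lower bounds use mixtures as in
\citet{ingster}, and the optimality argument is in the spirit of the equivalence
theory of \citet{kiefer}. The first block of the optimal design is the truncated
binomial design, which \citet{blackwell} introduced to control selection bias.
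The role of coincidences in sparse testing is familiar from \citet{paninski},
and the rate $n^{-2\beta/(4\beta+d)}$ is the usual one in nonparametric testing
\citep{ingster,arias}.

Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:test} treats a
given stratified design, Section~\ref{sec:design} finds the optimal design, and
Section~\ref{sec:num} compares it with common methods. Section~\ref{sec:sparse}
considers sparse and continuous covariates, and Section~\ref{sec:disc}
concludes. All proofs are in the appendices.

\section{Framework and notation}\label{sec:frame}

Unit $i=1,\dots,n$ has covariate $X_i\in\{1,\dots,K\}$, assignment
$A_i\in\{0,1\}$, potential outcomes $Y_i(1),Y_i(0)$ and observed outcome
$Y_i=Y_i(A_i)$. Until Section~\ref{sec:sparse}, all statements, including the
validity of tests, are conditional on $X^{(n)}=(X_1,\dots,X_n)$. Level $x$
contains $m_x$ units, of which $n_{1x}$ are treated and $n_{0x}$ are controls.
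Their assignments and outcomes form the vectors $\bA_x$ and $\bY_x$. The number
of levels, their sizes and the outcome distributions may all change with $n$.

For a unit in level $x$, let $\mu_{ax}=E\{Y(a)\}$, $e_{ax}=Y(a)-\mu_{ax}$ and
$\tau_x=\mu_{1x}-\mu_{0x}$. Given weights $\omega_x$ that sum to one, define
\[
 \bar\tau=\sum_x\omega_x\tau_x,\qquad \delta_x=\tau_x-\bar\tau,\qquad
 H=\sum_x\omega_x\delta_x^2 .
\]
The hypothesis of no interaction is $H=0$. We assume $m_x\ge2$ and $\omega_x>0$
for all $x$; levels with a single unit are set aside. Put
\[
 I_x=\frac{n_{1x}n_{0x}}{m_x},\qquad c_x=\frac{E(I_x)}{m_x-1},\qquad
 j_x=E(I_x^2)-\frac{\{E(I_x)\}^2}{m_x-1},\qquad
 \Lambda=\sum_x\frac{\omega_x^2}{j_x},
\]
where the expectations are over the randomization. Finally, let
\[
 \Lambda_0=\sum_x(\omega_x/m_x)^2,\qquad
 \gamma_n=\max_x\max\{\omega_x,\ (\omega_x/m_x)^2/\Lambda_0\}.
\]

\begin{assumption}\label{as:basic}
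Given $X^{(n)}$, the pairs $(Y_i(1),Y_i(0))$ are independent, with a law that
depends only on $X_i$. The assignment vector is independent of them and has a
known law, called the design.
\end{assumption}

\begin{assumption}\label{as:many}
$\gamma_n\to0$.
\end{assumption}

\begin{assumption}\label{as:strat}
The vectors $\bA_x$ are independent, $\bA_x$ and $\one-\bA_x$ have the same law,
and $j_x\ge\kappa m_x^2$ for all $x$ and a constant $\kappa\in(0,1]$.
\end{assumption}

Assumption~\ref{as:basic} allows arbitrary dependence among assignments and
unequal allocation. It excludes response-adaptive designs.
Assumption~\ref{as:many} says that no level dominates. For the natural weights
$\omega_x=m_x/n$, it reduces to $\max_xm_x/n\to0$.

Assumption~\ref{as:strat} describes stratified randomization on $X$ with equal
allocation, and it includes simple randomization, which ignores $X$. For
$m_x=2$ we have $j_x=q(1-q)/4$, where $q$ is the probability that both units
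receive the same treatment. For $m_x\ge3$ we have $j_x\ge m_x^2/72$ whenever
$E(n_{1x}-n_{0x})^2\le m_x$. Thus the assumption holds for simple randomization,
permuted blocks of a fixed size of at least four, and the biased coin of
\citet{efron} with bias less than one. It holds for blocks of two if all
$m_x\ge3$.

Fix $\sigma>0$ and $B\ge16$. Let $\cP$ consist of all outcome distributions with
\[
 E(e_{ax}^2)\ge\sigma^2/B,\qquad E(e_{ax}^6)\le B\sigma^6
 \qquad\text{for all }a,x .
\]
The means are unrestricted, and the error law may differ between arms and between
levels. Let $\cP_0$ be the subset with $H=0$. A sequence of tests $\phi_n$ is
\emph{valid} if $\limsup_n\sup_{\cP_0}E(\phi_n)\le\alpha$. We write
$z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution
function.

The heterogeneity is called \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
 \sum_x\omega_x^2\delta_x^4\le\gamma_n^{1/2}H^2 .
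\end{equation}
This holds whenever $\max_x|\delta_x|\le\gamma_n^{-1/4}H^{1/2}$. Let $\cA(r)$
consist of the members of $\cP$ that satisfy $H\ge r$, \eqref{eq:diffuse} and
\begin{equation}\label{eq:mom}
 E(e_{ax}^2)\le\sigma^2,\qquad E\{(e_{ax}^2-\sigma^2)^2\}\le2\sigma^4
 \qquad\text{for all }a,x .
\end{equation}
Condition \eqref{eq:mom} holds for all laws with variance at most $\sigma^2$ and
kurtosis at most three. It also holds for all binary outcomes when
$\sigma=1/2$. Let $\cA_N(r)\subset\cA(r)$ be the subclass in which every
$e_{ax}$ is $N(0,\sigma^2)$.

\section{Interaction tests for a stratified design}\label{sec:test}

\subsection{The test}

Let $M_x$ be the $m_x\times m_x$ matrix that subtracts the mean from a vector,
and define
\[
 v_x=M_x\bA_x,\qquad Q_x=v_xv_x\T-c_xM_x,\qquad
 U_x(t)=\frac{(\bY_x-t\bA_x)\T Q_x(\bY_x-t\bA_x)}{j_x}.
\]
Under Assumptions~\ref{as:basic} and \ref{as:strat},
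$E\{U_x(t)\}=(\tau_x-t)^2$, whatever the prognostic effect and the two error
variances may be. The expectation includes the randomization, so it is not
necessary that each arm be represented in the level. We estimate $\bar\tau$ by
\[
 \hat\tau=\frac{\sum_x\omega_x\bA_x\T Q_x\bY_x/j_x}
 {\sum_x\omega_x\bA_x\T Q_x\bA_x/j_x}.
\]
Part of the noise in $U_x$ is explained by the realized imbalance. To remove it,
put
\[
 g_x=\frac{I_x-E(I_x)}{j_x},\qquad \Gamma=\sum_x\omega_x^2E(g_x^2),\qquad
 \hat s=\frac1\Gamma\sum_x\omega_x^2g_xU_x(\hat\tau).
\]
Ratios with a zero denominator are set to zero. The test rejects when $T_n>z$,
where
\begin{equation}\label{eq:test}
 T_n=\frac{\sum_x\xi_x}{(\sum_x\xi_x^2)^{1/2}},\qquad
 \xi_x=\omega_x\{U_x(\hat\tau)-\hat sg_x\}.
\end{equation}
It does not use $\sigma$ or $B$.

\begin{theorem}\label{thm:test}
Under Assumptions~\ref{as:basic}--\ref{as:strat}, uniformly over the members of
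$\cP$ that satisfy \eqref{eq:diffuse},
\[
 \pr(T_n>z)-\Phi(H/V^{1/2}-z)\to0,\qquad
 V=\min_{u}\sum_x\omega_x^2E[\{U_x(\tau_x)-ug_x\}^2].
\]
In particular, the rejection probability tends to $\alpha$ uniformly over
$\cP_0$. If all errors are $N(0,\sigma^2)$, then $V=2\sigma^4\Lambda$.
\end{theorem}

\begin{remark}
In a level of even size $m_x\ge4$ that is always exactly balanced, $U_x(t)$ is the
squared deviation of the difference in means from $t$, minus the usual variance
estimate. This is the correction used by \citet{kline} and \citet{chaisemartin}.
The definition above extends it to random allocations and to levels with two or
three units.
\end{remark}

\subsection{The power bound}

\begin{theorem}\label{thm:bound}
Suppose that Assumptions~\ref{as:basic}--\ref{as:strat} hold. Fix $h>0$ and let
$r_n=h\sigma^2(2\Lambda)^{1/2}$. Every valid test satisfies
\[
 \limsup_{n}\ \inf_{\cA_N(r_n)}E(\phi_n)\le\Phi(h-z).
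\]
For the test \eqref{eq:test}, the infimum converges to $\Phi(h-z)$.
\end{theorem}

Thus the design enters the best attainable power only through the numbers $j_x$.
The first term of $j_x$ rewards balance. The second is the cost of
distinguishing variation in the effects from an increase in the error variance.
It is negligible in large levels, but it cancels the first term completely in a
balanced level of size two.

\section{Optimal randomization}\label{sec:design}

The largest possible value of $I$ in a level of size $m$ is
$I_m^*=\lfloor m^2/4\rfloor/m$. Define
\[
 j^*_2=\frac1{16},\qquad j_m^*=\frac{m-2}{m-1}(I_m^*)^2\quad(m\ge3),\qquad
 \Lambda^*=\sum_x\frac{\omega_x^2}{j^*_{m_x}} .
\]
The design $\mathcal D^*$ is run independently in each level, as follows.
\begin{enumerate}
\item Toss a fair coin for each arriving unit until one arm has two units.
\item Assign the next units to the other arm until it also has two.
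\item Randomize all later units in permuted blocks of two.
\end{enumerate}
The first two units are randomized independently, and from the third unit onward
the level is as balanced as possible. Hence $\mathcal D^*$ has $j_x=j^*_{m_x}$
and satisfies Assumption~\ref{as:strat} with $\kappa=1/64$. It requires no
knowledge of the final level sizes, the weights or the outcome distributions.

Our main result compares $\mathcal D^*$ with every design allowed by
Assumption~\ref{as:basic}. Competitors may couple the levels, use unequal
allocation, or see all covariate values in advance.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:basic} and \ref{as:many} hold. Fix $h>0$ and let
$r_n^*=h\sigma^2(2\Lambda^*)^{1/2}$.

\textup{(a)} For every sequence of designs and every valid test,
\[
 \limsup_n\ \inf_{\cA(r_n^*)}E(\phi_n)\le
 \limsup_n\ \inf_{\cA_N(r_n^*)}E(\phi_n)\le\Phi(h-z).
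\]

\textup{(b)} Under $\mathcal D^*$, the test \eqref{eq:test} is valid and
\[
 \lim_n\ \inf_{\cA(r_n^*)}\pr(T_n>z)=\Phi(h-z).
\]
\end{theorem}

\begin{remark}
Under $\mathcal D^*$, both units of a level of size two receive the same
treatment with probability one half. Such a level contains no treatment
comparison, yet it is needed. Its squared outcome difference measures noise,
whereas that of a balanced level measures noise plus heterogeneity. The test
contrasts the two kinds of level, and randomization makes them comparable even
when the error variances differ between levels.
\end{remark}

\begin{remark}
The arm sizes within a level never differ by more than two under $\mathcal D^*$.
With a fixed number of levels it therefore achieves strong balance in the sense
of \citet{bugni}, and the results of \citet{zhangma} apply to it as they do to
stratified permuted blocks.
\end{remark}

\section{Numerical comparison}\label{sec:num}

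\begin{proposition}\label{prop}
Consider a level of size $m\ge2$.

\textup{(a)} Every design has $j\le j_m^*$. Equality holds if and only if
$q=1/2$ when $m=2$, and if and only if $I=I_m^*$ almost surely when $m\ge3$.

\textup{(b)} Simple randomization has $j=(m-1)(m^2-2m+2)/(16m)\ge(45/64)j_m^*$,
with equality at $m=4$. Moreover, $j/j_m^*\to1$ as $m\to\infty$.

\textup{(c)} Permuted blocks of four have $j\ge(8/9)j_m^*$.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Information $j$ in a level of size $m$, computed from its definition}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
Design & $m=2$ & $3$ & $4$ & $5$ & $6$ & $10$\\
\midrule
Simple randomization & 0.0625 & 0.208 & 0.469 & 0.850 & 1.354 & 4.613\\
Blocks of two & 0 & 0.222 & 0.667 & 1.080 & 1.800 & 5.556\\
Blocks of four & 0.0556 & 0.222 & 0.667 & 1.080 & 1.675 & 5.411\\
Blocks of six & 0.0600 & 0.220 & 0.555 & 1.080 & 1.800 & 5.382\\
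$\mathcal D^*$ & 0.0625 & 0.222 & 0.667 & 1.080 & 1.800 & 5.556\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} gives some values. For normal errors of equal variance,
Theorems~\ref{thm:bound} and \ref{thm:main} show that the smallest standard
deviation $H^{1/2}$ detectable with a given power is asymptotically proportional
to $\Lambda^{1/4}$. Since $(45/64)^{1/4}\approx0.916$, no design reduces it by
more than $8.5\%$ relative to simple randomization, whatever the level sizes.
The gain vanishes when all levels are large, in agreement with \citet{zhangma}.
The zero in the table suggests that the possible loss from stratification has no
such bound. We examine this next.

\section{Extension to sparse and continuous covariates}\label{sec:sparse}

In this section the units are independent and identically distributed, the
outcomes lie in $[0,1]$, and error probabilities are unconditional. Designs
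satisfy Assumption~\ref{as:basic}. Write $\tau(x)=E\{Y(1)-Y(0)\mid X=x\}$. We
consider two models, with no restriction on the prognostic function in either.
\begin{itemize}
\item[(i)] $X$ is uniform on $\{1,\dots,K\}$, where $K\ge n$.
\item[(ii)] $X$ is uniform on $[0,1]^d$ and
$|\tau(x)-\tau(x')|\le\|x-x'\|^\beta$, where $0<\beta\le1$ and $d>4\beta$ are
fixed.
\end{itemize}
We test the hypothesis that $\tau$ is constant against
$\var\{\tau(X)\}\ge\rho^2$. For a given design, let $R_n(\rho)$ be the infimum,
over all tests, of the largest type I error probability plus the largest type II
error probability.

A \emph{grouped design} uses $X^{(n)}$ to partition the units into groups of
size at most a constant $b$, and randomizes the groups independently. Two units
are \emph{free} if each of their four treatment combinations has conditional
probability at least a constant $\kappa>0$. We distinguish two kinds of grouped
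design.

An \emph{open} design is one in which any two units are free. In model (i), it
suffices that the first two units of each level be free. Examples are simple
randomization, permuted blocks of a fixed size of at least four formed in any way
from the covariates, and $\mathcal D^*$ in model (i).

A \emph{paired} design has groups of size one or two, treats each unit with
probability one half, and gives opposite treatments to the members of a pair. In
model (i), we require two units to be paired if they are the only ones in their
level. In model (ii), we require two units to be paired if each is the nearest
neighbour of the other. Examples are stratified blocks of two and greedy
matching, which repeatedly pairs the two closest remaining units.

\begin{theorem}\label{thm:rate}
Let $\nu=2$ for an open design and $\nu=3$ for a paired design. Put
\[
 \rho_n^*=\Big(\frac{K^{\nu-1}}{n^\nu}\Big)^{1/4}\ \text{in model (i)},\qquad
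 \rho_n^*=n^{-\nu\beta/\{4\beta+(\nu-1)d\}}\ \text{in model (ii)}.
\]
Let $n\to\infty$ and $0<\rho_n\le1/4$. Then $R_n(\rho_n)\to0$ if
$\rho_n/\rho_n^*\to\infty$, and $R_n(\rho_n)\to1$ if $\rho_n/\rho_n^*\to0$. With
$\nu=2$, the second conclusion holds for every design.
\end{theorem}

Open designs are therefore rate optimal, and paired designs are not. In model
(i), if $K^{1/2}\ll n\ll K^{2/3}$, a fixed interaction is detected with
probability tending to one after coin tossing, whereas no test improves on
guessing after stratification in blocks of two. In model (ii), the sample size
needed to detect a standard deviation $\rho$ rises from $\rho^{-2-d/(2\beta)}$
to $\rho^{-4/3-2d/(3\beta)}$. The ratio of the exponents approaches $4/3$ as
$d/\beta$ grows.

\begin{remark}
The lower bound uses binary outcomes with a known, constant control response. The
loss is thus not caused by unknown prognostic effects. It arises because
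variation in the treated response can be seen only in two similar treated units,
and a paired design produces these only where three units lie close together.
\end{remark}

\section{Discussion}\label{sec:disc}

For the purpose of testing interaction, stratifying on a covariate with many
levels offers a modest gain in the normal benchmark, and stratifying too tightly
can be very costly. The design $\mathcal D^*$ obtains the whole gain. Permuted
blocks of four retain at least $8/9$ of the information and may be preferred in
unblinded trials, where blocks of two are easier to predict.

Our results have limits. The exact constants concern many levels, diffuse
alternatives and a variance bound common to both arms. They are asymptotic, and
we have not studied the finite-sample calibration of \eqref{eq:test}. We do not
adjust for other prognostic covariates, and we do not construct an efficient test
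under minimization or under stratification on other factors. The test in
Theorem~\ref{thm:rate} uses $\rho_n$ and $\beta$. That theorem does not determine
the rate for matchings that minimize total distance, since these need not pair
mutual nearest neighbours. Whether response-adaptive randomization can improve
on $\Lambda^*$ remains open.

\appendix

\section{Notation used in the proofs}

By rescaling, we take $\sigma=1$ in the proofs of
Theorems~\ref{thm:test}--\ref{thm:main}. The letter $C$ denotes constants that do
not depend on $n$, the level or the outcome distribution. The norm $\|\cdot\|$ is
Euclidean for vectors and for arrays indexed by $x$, and Frobenius for matrices.
We drop the subscript $x$ when considering a single level.

We have $Q\one=0$ and $\|v\|^2=I$. On the orthogonal complement of $\one$, the
eigenvalues of $Q$ are $I-c$, once, and $-c$, $m-2$ times. Hence
\begin{equation}\label{eq:alg}
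 Q\bA=(I-c)v,\qquad \tr Q=I-E(I),\qquad \|Q\|^2=(I-c)^2+(m-2)c^2 ,
\end{equation}
and $E\|Q\|^2=E(\bA\T Q\bA)=j$. Also $I\le m/4$, $c\le1/2$ and $j\le m^2/16$.
Under Assumption~\ref{as:strat}, therefore,
$16\Lambda_0\le\Lambda\le\Lambda_0/\kappa$.

Write $\bY_x=\mu_{0x}\one+\tau_x\bA_x+\be_x$. Given the assignments, the entries
of $\be_x$ are independent and centred. Define
\[
 U_x^0=U_x(\tau_x)=\be_x\T Q_x\be_x/j_x,\qquad N_x=\bA_x\T Q_x\be_x/j_x,\qquad
 G_x=\bA_x\T Q_x\bA_x/j_x .
\]
Then
\begin{equation}\label{eq:exp}
 U_x(t)=U_x^0+2(\tau_x-t)N_x+(\tau_x-t)^2G_x .
\end{equation}
Lemmas~\ref{lem:mom}--\ref{lem:opt} are stated and proved in
Appendix~\ref{app:add}.

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:test}}

It suffices to consider an arbitrary sequence of distributions in $\cP$
satisfying \eqref{eq:diffuse}. Quantities belonging to different levels are
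independent.

\emph{Step 1: the leading term.} Let
$s=\Gamma^{-1}\sum_x\omega_x^2E(g_xU_x^0)$, with $s=0$ if $\Gamma=0$. This value
attains the minimum defining $V$, and it is bounded by Lemma~\ref{lem:mom}(a).
The variables $\xi_x^0=\omega_x(U_x^0-sg_x)$ are centred, with total variance
$V$. By Lemma~\ref{lem:mom}(b) and (c),
\[
 C^{-1}\Lambda_0\le V\le C\Lambda_0,\qquad
 \sum_xE|\xi_x^0|^3\le C\sum_x(\omega_x/m_x)^3\le C\gamma_n^{1/2}V^{3/2}.
\]
For independent centred variables $W_x$, the inequality of \citet{bahr} states
that $E|\sum W_x|^{3/2}\le2\sum E|W_x|^{3/2}$. Applying it to the centred squares
of the $\xi_x^0$, and using Lyapunov's theorem, we obtain
\begin{equation}\label{eq:clt}
 V^{-1/2}\sum_x\xi_x^0\overset d\to N(0,1),\qquad
 \|\xi^0\|^2/V\overset P\to1 .
\end{equation}

\emph{Step 2: the signal.} Put $a_n=H+\Lambda_0^{1/2}$. The bounds
$\omega_x\le\gamma_n$ and $\omega_x/m_x\le(\gamma_n\Lambda_0)^{1/2}$, together
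with \eqref{eq:diffuse}, give
\begin{equation}\label{eq:small}
 \sum_x\omega_x^2=o(1),\quad
 \sum_x\omega_x^2\Big(\frac1{m_x}+\delta_x^2\Big)=o(a_n),\quad
 \sum_x\omega_x^2\Big(\frac{\delta_x^2}{m_x}+\delta_x^4\Big)=o(a_n^2).
\end{equation}
By \eqref{eq:exp}, $\omega_xU_x(\bar\tau)=\omega_xU_x^0+D_x$, where
$D_x=\omega_x(2\delta_xN_x+\delta_x^2G_x)$. Lemma~\ref{lem:mom} and
\eqref{eq:small} give $\sum_xE(D_x)=H$ and $\sum_xE(D_x^2)=o(a_n^2)$. Thus
$\sum_xD_x=H+o_P(a_n)$ and $\|D\|=o_P(a_n)$.

\emph{Step 3: estimation of $\bar\tau$.} Let $L_x=N_x+\delta_xG_x$ and
$\Delta=\hat\tau-\bar\tau$. Lemma~\ref{lem:mom} and \eqref{eq:small} give
$\sum_x\omega_xG_x=1+o_P(1)$ and $\sum_x\omega_x^2E(L_x^2)=o(a_n)$. Moreover,
$\sum_x\omega_xE(L_x)=\sum_x\omega_x\delta_x=0$. Hence the sum and the norm of
$(\omega_xL_x)$ are both $o_P(a_n^{1/2})$. With probability tending to one,
$\Delta=\sum_x\omega_xL_x/\sum_x\omega_xG_x$, so $\Delta=o_P(a_n^{1/2})$. Since
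\[
 \omega_x\{U_x(\hat\tau)-U_x(\bar\tau)\}
 =-2\Delta\omega_xL_x+\Delta^2\omega_xG_x ,
\]
the sum and the norm of this array are both $o_P(a_n)$.

\emph{Step 4: estimation of $s$.} If $\Gamma=0$, every $g_x$ vanishes and there
is nothing to prove. Otherwise,
\[
 \Gamma^{1/2}(\hat s-s)
 =\Gamma^{-1/2}\sum_x\omega_x^2\{g_xU_x^0-E(g_xU_x^0)\}
 +\Gamma^{-1/2}\sum_x\omega_x^2g_x\{U_x(\hat\tau)-U_x^0\}.
\]
Conditioning on $\bA_x$ and using Lemma~\ref{lem:mom}(b), the variance of the
first term is at most $C\max_x(\omega_x/m_x)^2=o(a_n^2)$. The sum and the norm of
$(\omega_xg_x)$ are $O_P(\Gamma^{1/2})$. Hence the second term is $o_P(a_n)$, by
the Cauchy--Schwarz inequality and Steps 2 and 3. It follows that the sum and the
norm of $\big((\hat s-s)\omega_xg_x\big)$ are $o_P(a_n)$.

\emph{Step 5: conclusion.} We have shown that
\[
 \sum_x\xi_x=\sum_x\xi_x^0+H+o_P(a_n),\qquad \|\xi\|=V^{1/2}+o_P(a_n).
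\]
Pass to a subsequence along which $H/V^{1/2}\to h\in[0,\infty]$. If $h<\infty$,
then $a_n=O(V^{1/2})$ and $T_n$ converges in law to $N(h,1)$ by \eqref{eq:clt}.
If $h=\infty$, the numerator of $T_n$ is $H\{1+o_P(1)\}$ and the denominator is
$o_P(H)$, so $T_n\to\infty$ in probability. This proves the first assertion. It
covers $\cP_0$, where \eqref{eq:diffuse} is trivial.

For standard normal errors we may take $s=1$, and
$E\{(\be\T Q\be-\tr Q)^2\mid\bA\}=2\|Q\|^2$. Therefore $V=2\Lambda$. \qed

\subsection{Proof of Theorem \ref{thm:bound}}

Apply Lemma~\ref{lem:lower} with $\bar c_x=c_x$ and $\bar j_x=j_x$. By
\eqref{eq:alg}, the left side of \eqref{eq:cond} is a sum of independent
nonnegative terms, each at most $C\gamma_n$, with total mean one. Its variance is
at most $C\gamma_n$, so \eqref{eq:cond} holds. This proves the bound.
Theorem~\ref{thm:test} shows that the test \eqref{eq:test} is valid and has power
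at least $\Phi(h-z)-o(1)$ uniformly over $\cA_N(r_n)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) Apply Lemma~\ref{lem:lower} with $\bar c_x=c^*_{m_x}$, as defined in
Lemma~\ref{lem:opt}, and $\bar j_x=j^*_{m_x}$. By Lemma~\ref{lem:opt}(a), the
left side of \eqref{eq:cond} is at most one for every allocation. Thus
\eqref{eq:cond} holds under every design.

(b) By part (a) and Theorem~\ref{thm:test}, it suffices to show that
$V\le2\Lambda^*$ under \eqref{eq:mom}. Fix a level and condition on $\bA$. Write
$u_i=E(e_i^2\mid\bA)\in[0,1]$ for the entries of $\be$. Then
\begin{align*}
 E\{(\be\T Q\be-\tr Q)^2\mid\bA\}
 &=\sum_iQ_{ii}^2E\{(e_i^2-1)^2\mid\bA\}\\
 &\quad+\sum_{i\ne l}\{2Q_{il}^2u_iu_l+Q_{ii}Q_{ll}(1-u_i)(1-u_l)\}.
\end{align*}
The first sum is at most $2\sum_iQ_{ii}^2$ by \eqref{eq:mom}. By
Lemma~\ref{lem:opt}(b) and the inequality $u_iu_l+(1-u_i)(1-u_l)\le1$, each term
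of the second sum is at most $2Q_{il}^2$. The total is at most $2\|Q\|^2$, whose
mean is $2j_m^*$. Taking $u=1$ in the definition of $V$ gives
$V\le2\Lambda^*$. \qed

\subsection{Proof of Proposition \ref{prop}}

(a) The function $c\mapsto E\{(I-c)^2+(m-2)c^2\}$ has minimum $j$, attained only
at $E(I)/(m-1)$. By Lemma~\ref{lem:opt}(a), its value at $c_m^*$ is at most
$j_m^*$. Hence $j\le j_m^*$, and equality forces $E(I)=(m-1)c_m^*$. This means
$q=1/2$ if $m=2$, and $I=I_m^*$ almost surely if $m\ge3$. The converse follows by
substitution.

(b) Here $I=m/4-S^2/(4m)$, where $S$ is a sum of $m$ independent random signs.
Thus $E(I)=(m-1)/4$ and $\var(I)=(m-1)/(8m)$, which gives the formula for $j$.
For $m=2,\dots,6$, the ratio $j_m^*/j$ equals $1$, $16/15$, $64/45$, $108/85$ and
$432/325$. For $m\ge7$, the bounds $j\ge(m-1)(m-2)/16$ and $I_m^*\le m/4$ give
$j_m^*/j\le m^2/(m-1)^2\le49/36<64/45$. This also proves the limit.

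(c) For $m=2$ we have $q=1/3$, so $j=1/18$. If $m\not\equiv2\pmod4$, then
$I=I_m^*$. In the remaining cases $m\ge6$ and
$E(I)=m/4-1/(3m)\ge(26/27)I_m^*$. Since $j\ge\{E(I)\}^2(m-2)/(m-1)$, we obtain
$j/j_m^*\ge(26/27)^2>8/9$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Write $\rho=\rho_n$. In model (i), the cells are the $K$ levels. In model (ii),
they are the $K=\ell^d$ cubes of side $1/\ell$, with $\ell$ chosen below.

\emph{Lower bound.} Suppose that $\rho/\rho_n^*\to0$. Let $Y(0)$ and $Y(1)$ be
Bernoulli with means $1/2$ and $1/2+\tau(X)$. Under the null hypothesis take
$\tau=0$. Under the alternative, attach independent random signs $\zeta_c$ to the
cells.

In model (i), put $\tau(c)=2\rho\zeta_c$. Then $\var\{\tau(X)\}\ge\rho^2$ with
prior probability tending to one. In model (ii), we have $\rho\to0$. Fix a
Lipschitz function $f$ on $\mathbb R^d$, supported in $[0,1]^d$, with $\int f=0$
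and $\int f^2=1$. On the cube with lower corner $x_c$, put
$\tau(x)=\rho\zeta_cf\{\ell(x-x_c)\}$. Then $\var\{\tau(X)\}=\rho^2$ and
\[
 |\tau(x)-\tau(x')|\le C\rho\min(\ell\|x-x'\|,1)
 \le C\rho\ell^\beta\|x-x'\|^\beta .
\]
The choice $\ell=\lfloor(C\rho)^{-1/\beta}\rfloor$ gives the H\"older condition,
and $|\tau|\le1/2$ for large $n$. In both models, our hypothesis on $\rho$ now
reads $\rho^4n^\nu/K^{\nu-1}\to0$.

The covariates and assignments have the same law under both hypotheses.
Conditionally on them, the likelihood ratio $L$ is the prior mean of
$\prod_{i:A_i=1}\{1+2\tau(X_i)(2Y_i-1)\}$. Put
$\eta_i=4\tau(X_i)^2\le\eta=C\rho^2$, which does not depend on the signs. Let
$k_c$ be the number of treated units in cell $c$, and let
$N_{11}=\sum_c\binom{k_c}2$. Writing $L^2$ with two independent copies of the
signs gives
\[
 E_0(L^2\mid X^{(n)},A_1,\dots,A_n)
 =\prod_c\sum_{S}\prod_{i\in S}\eta_i
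 \le\prod_c(1+\eta^2)^{\binom{k_c}2}\le\exp(\eta^2N_{11}).
\]
Here $S$ ranges over the subsets of even size of the treated units in cell $c$.
The first inequality holds because each such subset is a disjoint union of pairs.
The total variation distance between the null distribution and the mixture is
therefore at most $E\min[1,\{\exp(\eta^2N_{11})-1\}^{1/2}]$. It tends to zero if
$\rho^4E(N_{11})\to0$.

Under every design, $E(N_{11})\le n^2/K$. Under a paired design, two treated
units in one cell are not paired with each other. Hence a third unit lies in the
same level in model (i), or within distance $\sqrt d/\ell$ of one of them in
model (ii). A union bound gives $E(N_{11})\le Cn^3/K^2$. In each case
$R_n(\rho)\to1$.

\emph{Upper bound.} Suppose that $\rho/\rho_n^*\to\infty$. In model (ii), take
$\ell=\lceil\max\{n^{1/d},\sqrt d\,(4/\rho)^{1/\beta}\}\rceil$. In both models,
$K\ge n$ and $\tau$ varies by at most $\rho/4$ within a cell. Let $\mathcal C$ be
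the set of cells containing at least $\nu$ units, and put $N=E|\mathcal C|$. Then
\[
 N\ge K\binom n\nu K^{-\nu}(1-1/K)^{n-\nu}\ge C^{-1}n^\nu/K^{\nu-1}.
\]
We claim that $\rho^4N\to\infty$. This is the hypothesis in model (i), and also
in model (ii) when $\rho^{-d/\beta}>n$. In the remaining case $K\le Cn$, so
$\rho^4N\ge C^{-1}n^{1-4\beta/d}\to\infty$.

Each cell $c\in\mathcal C$ contains two free units $i,l$, which we select using
$X^{(n)}$ only. For a paired design, this is because two of any three units
belong to different groups. Let $p_c(a,a')=\pr(A_i=a,A_l=a'\mid X^{(n)})$ and
\[
 \Psi_c(t)=\frac{(2A_i-1)(2A_l-1)(Y_i-tA_i)(Y_l-tA_l)}{p_c(A_i,A_l)},\qquad
 S(t)=\sum_{c\in\mathcal C}\Psi_c(t).
\]
Summing over the four treatment combinations gives
$E\{\Psi_c(t)\mid X^{(n)}\}=\{\tau(X_i)-t\}\{\tau(X_l)-t\}$. We reject when
$\min_{|t|\le1}S(t)>N\rho^2/8$.

Each $\Psi_c$ is a quadratic polynomial in $t$ with bounded coefficients. It
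involves at most two groups, so it is conditionally independent of all but at
most $2b$ of the others. Each coefficient of $S$ therefore has conditional
variance at most $C|\mathcal C|$. Uniformly over the model,
\begin{equation}\label{eq:S}
 \sup_{|t|\le1}|S(t)-E\{S(t)\mid X^{(n)}\}|=O_P(N^{1/2})=o_P(N\rho^2).
\end{equation}
Under the null hypothesis, the conditional mean vanishes when $t$ is the common
effect. Thus the type I error probability tends to zero.

Under the alternative, let $\tau_c$ be the average of $\tau$ over cell $c$. If
$|\epsilon|,|\epsilon'|\le\rho/4$, then
$(u+\epsilon)(u+\epsilon')\ge u^2/2-3\rho^2/16$. Hence
\[
 E\{S(t)\mid X^{(n)}\}\ge\sum_{c\in\mathcal C}\{(\tau_c-t)^2/2-3\rho^2/16\}.
\]
Nondecreasing functions of different multinomial counts have nonpositive
covariance \citep{joag}. By separating positive and negative parts, any sum
$\sum_{c\in\mathcal C}f_c$ with bounded nonrandom $f_c$ has variance $O(N)$.
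Applying this to the three coefficients, the right side above is within
$O_P(N^{1/2})$ of its mean, uniformly in $|t|\le1$. Also
$K^{-1}\sum_c(\tau_c-t)^2\ge\var\{\tau(X)\}-\rho^2/16\ge15\rho^2/16$. That mean is
thus at least $9N\rho^2/32$. With \eqref{eq:S}, this shows that the type II error
probability tends to zero uniformly. \qed

\section{Additional results}\label{app:add}

\begin{lemma}\label{lem:mom}
Under Assumptions~\ref{as:basic} and \ref{as:strat}, the following hold in each
level, for every member of $\cP$.

\textup{(a)} $E(U^0)=E(N)=E(g)=0$, $E(G)=1$ and
$E(gU^0)=\frac12\{E(e_{1x}^2)+E(e_{0x}^2)\}E(g^2)$.

\textup{(b)} $|G|\le C$, $|g|\le C/m$, $E(N^2\mid\bA)\le C/m$ and
$E(|U^0|^3\mid\bA)\le C/m^3$.

\textup{(c)} $E\{(U^0-ug)^2\}\ge\kappa B^{-2}/j$ for every real $u$.
\end{lemma}

\begin{proof}
(a) Let $d_a=\sum_{i:A_i=a}Q_{ii}$. Then
$E(U^0\mid\bA)=\{d_1E(e_{1x}^2)+d_0E(e_{0x}^2)\}/j$ and $d_1+d_0=jg$. Exchanging
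the arms leaves $Q$ and $g$ unchanged and exchanges $d_1$ with $d_0$. By
symmetry, $E(U^0\mid g)=\frac12\{E(e_{1x}^2)+E(e_{0x}^2)\}g$. This gives the
statements about $U^0$. The others follow from the definitions and
\eqref{eq:alg}.

(b) The first three bounds follow from \eqref{eq:alg}, $j\ge\kappa m^2$ and
$\|Q\bA\|^2\le m^3$. For the last, write
$\be\T Q\be=(v\T\be)^2-c\,\be\T M\be$. Since $|v_i|\le1$, Rosenthal's inequality
gives $E\{(v\T\be)^6\mid\bA\}\le Cm^3$. Also
$E(\|\be\|^6\mid\bA)\le Bm^3$.

(c) Put $O=\sum_{i\ne l}Q_{il}^2$. The diagonal and off-diagonal parts of
$\be\T Q\be$ are conditionally uncorrelated, so
$\var(\be\T Q\be\mid\bA)\ge2B^{-2}O$. The rows of $Q$ sum to zero, so
$Q_{ii}^2\le(m-1)\sum_{l\ne i}Q_{il}^2$ and $O\ge\|Q\|^2/m$. Since
$|Q_{ii}|\le1$, we also have $O\ge\|Q\|^2-m$. Thus $E(O)\ge\max(j/m,j-m)$. The
first term is at least $\kappa j/2$ if $m\le2/\kappa$, and the second is at least
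$j/2$ otherwise. As $g$ is a function of $\bA$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that Assumptions~\ref{as:basic} and \ref{as:many} hold. Let
$\bar c_x\in[0,1/2]$ and $\bar j_x\in[\kappa m_x^2,m_x^2]$ be nonrandom, with
$\kappa>0$ fixed, and put $\bar\Lambda=\sum_x\omega_x^2/\bar j_x$. If the design
satisfies
\begin{equation}\label{eq:cond}
 \bar\Lambda^{-1}\sum_x(\omega_x/\bar j_x)^2
 \{(I_x-\bar c_x)^2+(m_x-2)\bar c_x^2\}\le1+o_P(1),
\end{equation}
then, for every $h>0$ and every valid test,
$\limsup_n\inf_{\cA_N(h(2\bar\Lambda)^{1/2})}E(\phi_n)\le\Phi(h-z)$.
\end{lemma}

\begin{proof}
Fix $k>h$ and put $\lambda_x=k(2/\bar\Lambda)^{1/2}\omega_x/\bar j_x$. Since
$\Lambda_0\le\bar\Lambda\le\Lambda_0/\kappa$,
\begin{equation}\label{eq:lam}
 \sum_x\omega_x\lambda_x=k(2\bar\Lambda)^{1/2},\qquad
 \omega_x\lambda_x\le C\gamma_n\bar\Lambda^{1/2},\qquad
 m_x\lambda_x\le C\gamma_n^{1/2}.
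\end{equation}

\emph{Two priors.} Under both priors, the $\mu_{0x}$ are independent $N(0,R^2)$.
Under $\Pi_0$, all $\tau_x$ are zero and the errors in level $x$ are
$N(0,1+\bar c_x\lambda_x)$. By \eqref{eq:lam} and $B\ge16$, this prior is
supported on $\cP_0$ for large $n$. Under $\Pi_1$, the errors are $N(0,1)$, and
the $\tau_x$ are independent $N(0,\lambda_x)$, independent of the $\mu_{0x}$.

Under $\Pi_1$, \eqref{eq:lam} gives
$E(\bar\tau^2)=\sum_x\omega_x^2\lambda_x\le C\gamma_n\bar\Lambda^{1/2}$ and
$\sum_x\omega_x^2\lambda_x^2\le C\gamma_n\bar\Lambda$. Consequently,
\begin{align*}
 H&=\sum_x\omega_x\tau_x^2-\bar\tau^2=k(2\bar\Lambda)^{1/2}\{1+o_P(1)\},\\
 \sum_x\omega_x^2\delta_x^4&\le8\sum_x\omega_x^2\tau_x^4+8\bar\tau^4
 =O_P(\gamma_n\bar\Lambda).
\end{align*}
Thus $\Pi_1$ gives probability tending to one to
$\cA_N(h(2\bar\Lambda)^{1/2})$. It remains to bound the average power under
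$\Pi_1$.

\emph{Removing the level means.} Fix $n$ and an allocation. The outcomes are
equivalent to $W=(M_x\bY_x)_x$ together with the vector of level means. Under
either prior, this vector is $\mu_0+\epsilon$, where $\mu_0=(\mu_{0x})_x$ is
independent of $(W,\epsilon)$, and the law of $(W,\epsilon)$ does not involve
$R$. By dominated convergence, the total variation distance between the laws of
$(W,\mu_0+\epsilon)$ and $(W,\mu_0)$ tends to zero as $R\to\infty$. Choose
$R=R_n$ so that it is at most $1/n$ for both priors and all $2^n$ allocations.
Up to an error of $1/n$, we may then replace $\phi_n$ by a randomized test
$\psi_n$ based on the allocation and $W$.

\emph{The likelihood ratio.} The allocation has the same law under both priors.
Given the allocation, $M_x\bY_x$ is centred normal. Its covariance is
$(1+\bar c_x\lambda_x)M_x$ under $\Pi_0$ and $M_x+\lambda_xv_xv_x\T$ under
$\Pi_1$. In a common eigenbasis, the ratios of the variances are
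$1+\theta_{xi}$, $1\le i\le m_x-1$, where
\[
 \theta_{x1}=\frac{\lambda_x(I_x-\bar c_x)}{1+\bar c_x\lambda_x},\qquad
 \theta_{xi}=-\frac{\lambda_x\bar c_x}{1+\bar c_x\lambda_x}\quad(i\ge2).
\]
Under $\Pi_0$, the likelihood ratio $L$ therefore satisfies
\[
 \log L=\frac12\sum_{x,i}\Big\{\frac{\theta_{xi}}{1+\theta_{xi}}Z_{xi}^2
 -\log(1+\theta_{xi})\Big\},
\]
with independent standard normal $Z_{xi}$. By \eqref{eq:lam},
$\max|\theta_{xi}|\le C\gamma_n^{1/2}$ for every allocation. By \eqref{eq:cond},
there is a sequence $\varepsilon_n\to0$ such that the set $\mathcal S_n$ of
allocations with $\frac12\sum\theta_{xi}^2\le k^2+\varepsilon_n$ has probability
tending to one.

Take any sequence of allocations in $\mathcal S_n$, and a subsequence along which
$\frac12\sum\theta_{xi}^2\to t^2$, where $0\le t\le k$. The mean of $\log L$
tends to $-t^2/2$ and its variance tends to $t^2$. By Lyapunov's theorem, or
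directly if $t=0$, $L$ converges in law to $L_t=\exp(tZ-t^2/2)$, with $Z$
standard normal. Put $y=\exp(kz-k^2/2)$. Conditionally on the allocation,
\[
 E_0(L-y)_+=1-E_0\min(L,y)\to E(L_t-y)_+\le E(L_k-y)_+=\Phi(k-z)-y\alpha .
\]
The inequality is Jensen's, because $L_k$ has the law of $L_t$ times an
independent variable of mean one. The bound is thus asymptotically uniform over
$\mathcal S_n$. Outside $\mathcal S_n$, the left side is at most one.

Finally, $E_1(\psi_n)\le yE_0(\psi_n)+E_0(L-y)_+$, and validity gives
$\limsup_nE_0(\psi_n)\le\alpha$. Hence $\limsup_nE_1(\psi_n)\le\Phi(k-z)$. Letting
$k$ decrease to $h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $c_2^*=1/4$ and $c_m^*=I_m^*/(m-1)$ for $m\ge3$.

\textup{(a)} Every allocation of $m\ge2$ units satisfies
$(I-c_m^*)^2+(m-2)(c_m^*)^2\le j_m^*$.

\textup{(b)} Under $\mathcal D^*$, $Q_{ii}Q_{ll}\le Q_{il}^2$ for all $i\ne l$.
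\end{lemma}

\begin{proof}
(a) For $m=2$, $I$ is $0$ or $1/2$, and the left side is $1/16$ in both cases.
For $m\ge3$, we have $0\le I\le I_m^*$ and $c_m^*\le I_m^*/2$. The left side is
therefore largest at $I=I_m^*$, where it equals $j_m^*$.

(b) Under $\mathcal D^*$, $c=c_m^*$. For $m=2$, $Q=\pm M/4$ and all its entries
have the same modulus. For $m\ge3$, the arm sizes $n_1,n_0$ are positive and
differ by at most one, and $c(1-1/m)=n_1n_0/m^2$. Thus $Q_{ii}$ equals
$n_0(n_0-n_1)/m^2$ for a treated unit and $n_1(n_1-n_0)/m^2$ for a control. For
units in different arms, the product is nonpositive. For two treated units,
$Q_{il}=n_0^2/m^2+c/m\ge n_0/m^2\ge|Q_{ii}|=|Q_{ll}|$. The case of two controls
is symmetric.
\end{proof}

\end{document}
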